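\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\begin{document}
\title{Distribution-Free Analysis and Design of the Quadratic Discriminant Analysis Classifier in Imbalanced Settings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The asymptotic error of regularized quadratic discriminant analysis (R-QDA) with imbalanced training data was derived by Bejaoui et al.\ for Gaussian classes with close covariance matrices. In this paper, we determine its limiting law for general distributions. We impose a fourth-moment condition on one-dimensional projections and a non-degeneracy condition. We need neither independent features, nor concentration of quadratic forms, nor closeness of the covariances. The error may remain random in the limit. For the design of Bejaoui et al., the Gaussian formula stays valid whenever the Poincar\'e constants are $o(\sqrt p)$ in dimension $p$, which covers log-concave classes, and the order $\sqrt p$ is sharp. Outside this range, we exhibit sub-Gaussian classes for which no choice of the two regularization parameters and of the bias beats random guessing. We show that averaging over subsamples of equal size removes this failure, at no asymptotic cost for Gaussian data.
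\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uadratic} discriminant analysis (QDA) is one of the oldest methods of supervised classification. It fits a mean and a covariance matrix to each class and compares the resulting Mahalanobis distances. When the features are about as numerous as the samples, the covariance estimates must be regularized \cite{friedman}, which gives R-QDA. Although the rule comes from a Gaussian model, it is routinely applied to images and physiological signals, whose features are dependent and whose energy varies from one observation to the next.

Random matrix theory gives a precise description of regularized linear discriminant analysis in this regime \cite{zollanvari,wang}. For R-QDA, Elkhalil et al.\ \cite{elkhalil} found the limiting error for balanced Gaussian classes. Bejaoui et al.\ \cite{bejaoui}, whose work is the closest to ours, treated imbalanced Gaussian classes. They observed that the usual rule then becomes trivial, and they repaired it with one regularization parameter per class and an adjusted bias. Other variants include a rule for Gaussian spiked models \cite{sifaou} and a dimension-corrected QDA studied under a fourth-moment condition \cite{yang}. For linear classifiers, Gaussian predictions are known to fail on some non-Gaussian data \cite{mai}.

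The obstacle to a general theory of R-QDA is that its error is decided by the \emph{fluctuations} of quadratic forms of resolvents. Deterministic equivalents are available for elliptical vectors and for mixtures of concentrated vectors \cite{elkaroui,louart}, and local laws hold under concentration of quadratic forms \cite{ma}. The limiting laws of the fluctuations that we are aware of require independent components \cite{bai} or elliptical symmetry \cite{yin}.

The present work extends \cite[Theorem 1]{bejaoui} to classes with no such structure. The main tool is a central limit theorem for quadratic forms of the regularized inverse under arbitrary dependence between the features. We then find how far the Gaussian formula extends, prove that two regularization parameters cannot compensate for imbalance in general, and analyze a design that does. This design uses under-bagging, a known remedy for imbalance \cite{wallace,takahashi}. The link between subsampling and ridge regularization is also known in regression \cite{patil}.

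Section \ref{sec:rule} presents the classifier and the difficulties raised by non-Gaussian data. Section \ref{sec:main} contains the main results, and Section \ref{sec:ex} works out three examples. The technical proofs are in the appendices.

\noindent{\it Notations.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\preceq$ for the semidefinite order. The standard normal distribution function is $\Phi$, and $\pto$ is convergence in probability. Limits are taken as $p\to\infty$, and all distributions may depend on $p$. Positive constants $c,C$ do not depend on $p$ and may change from line to line.

\section{Regularized quadratic discriminant analysis}
\label{sec:rule}
\subsection{The binary classification rule}
An observation of class $\mathcal C_k$, $k\in\{0,1\}$, is $x=\mu_k+y_k\in\mathbb R^p$, where $y_k$ is centered with covariance $\Sigma_k$. We put $\mu=\mu_1-\mu_0$. The training set $\mathcal T$ consists of independent observations, $n_k$ of which come from $\mathcal C_k$ and have sample mean $\hat\mu_k$. For a subset $J$ of these $n_k$ observations, let $\widehat\Sigma_{k,J}$ be its unbiased sample covariance matrix. Given $\gamma_k>0$, $s_k\le n_k$ and a bias $\theta\in\mathbb R$, define
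\begin{align}
H_k&=\binom{n_k}{s_k}^{-1}\sum_{|J|=s_k}\big(I+\gamma_k\widehat\Sigma_{k,J}\big)^{-1},\label{eq:H}\\
W(x)&=-\theta+\frac{(x-\hat\mu_1)^TH_1(x-\hat\mu_1)-(x-\hat\mu_0)^TH_0(x-\hat\mu_0)}{\sqrt p}.\label{eq:W}
\end{align}
A positive score selects $\mathcal C_0$ and a negative score selects $\mathcal C_1$. For $s_k=n_k$, $W$ is $2/\sqrt p$ times the score of \cite{bejaoui}. The conditional errors are
\[
\epsilon_i=\PP\big[(-1)^iW(x)<0\mid x\in\mathcal C_i,\mathcal T\big],\qquad i\in\{0,1\}.
\]

\subsection{Identification of the difficulties for non-Gaussian data}
The analysis of \cite{elkhalil,bejaoui} conditions on $\mathcal T$ and writes $W(x)$ as a sum of independent terms. It also relies on the concentration of quadratic forms $y^TAy/p$. Both steps fail for a Gaussian vector multiplied by a random scalar.

We therefore condition on the \emph{testing} observation. The score is then a function of many independent training vectors, and it turns out to be asymptotically Gaussian whatever the dependence within each vector. Its mean and variance depend on the testing observation. Treating several testing observations jointly gives all moments of $(\epsilon_0,\epsilon_1)$.

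\section{Analysis and design of the R-QDA classifier}
\label{sec:main}
We assume the following for $k=0,1$.

\noindent{\bf Assumption 1} (Data scaling). $s_k=\Theta(p)$, $n_k=\Theta(p)$ and $\gamma_k=\Theta(1)$.

\noindent{\bf Assumption 2} (Mean scaling). $\|\mu\|^2=o(p)$.

\noindent{\bf Assumption 3} (Projections). The variables $(v^Ty_k)^4$ are uniformly integrable over all unit vectors $v$ and all $p$.

\noindent{\bf Assumption 4} (Non-degeneracy). $\lim_{\delta\downarrow0}\limsup_p\PP[\|y_k\|^2<\delta p]=0$.

Assumption 2 relaxes the condition $\|\mu\|^2=O(\sqrt p)$ of \cite{bejaoui}. Assumption 3 holds as soon as the projections have a bounded moment of some order above four. For Gaussian classes, Assumptions 3 and 4 say that $\|\Sigma_k\|=O(1)$ and $\Tr\Sigma_k=\Theta(p)$. The latter condition keeps the variance of the score away from zero. No relation between the laws of $y_0$ and $y_1$ is required.

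The scalar fixed-point equation of the Gaussian theory is replaced by the matrix equation
\begin{equation}
T_k=\big(I+\gamma_k\E[b_ky_ky_k^T]\big)^{-1},\qquad b_k=\frac1{1+\gamma_ky_k^TT_ky_k/s_k},\label{eq:T}
\end{equation}
which extends the weighted equations of \cite{elkaroui,louart}. It has a unique positive definite solution (Appendix A). We also set
\[
\widetilde T_k=\Big(T_k^{-1}-\gamma_k\frac{\E[b_ky_k]\E[b_ky_k]^T}{\E b_k}\Big)^{-1},\qquad
a_k=\sqrt{\gamma_kb_k}\,T_k^{1/2}y_k,\qquad
\cL_k(A)=\frac{\E[(a_k^TAa_k)a_ka_k^T]}{s_k}.
\]
The operator $\cL_k$ is a strict contraction. With $\psi_{k,u}=a_k^T({\rm Id}-\cL_k)^{-1}(uu^T)\,a_k$, let
\begin{equation}
c_{k,1}(u,v)=\Cov(\psi_{k,u},\psi_{k,v}),\qquad c_{k,m}(u,v)=2s_k\,u^T\cL_k^m(uv^T)\,v\quad(m\ge2).\label{eq:c}
\end{equation}
The asymptotic mean and covariance of the score are
\begin{align}
\overline S_i(y)&=-\theta+\frac{y^T(T_1-T_0)y+(-1)^i\mu^T\widetilde T_{1-i}\mu}{\sqrt p},\label{eq:S}\\
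\Gamma(y,y')&=\sum_{k=0}^1\frac1{s_kp}\sum_{m\ge1}\Big(\frac{s_k}{n_k}\Big)^mc_{k,m}\big(T_k^{1/2}y,T_k^{1/2}y'\big).\label{eq:Gamma}
\end{align}
The series converges geometrically by \eqref{eq:decay}. By \eqref{eq:cpath}, $\Gamma$ is a positive semidefinite kernel, and it is a quadratic form in each argument. Hence there is a centered Gaussian symmetric matrix $Z$, independent of everything else, with $\Cov(y^TZy,y'^TZy')=\Gamma(y,y')$ for all $y,y'\in\mathbb R^p$.

\begin{theorem}\label{th:main}
Let $\epsilon_i^{G}=\PP\big[(-1)^i\big(\overline S_i(y_i)+y_i^TZy_i\big)<0\mid Z\big]$. Under Assumptions 1--4, for every continuous $f:[0,1]^2\to\mathbb R$,
\begin{equation}
\E f(\epsilon_0,\epsilon_1)-\E f(\epsilon_0^G,\epsilon_1^G)\to0\label{eq:main}
\end{equation}
uniformly in $\theta$. In particular,
\begin{equation}
\E\epsilon_i-\E\,\Phi\Big((-1)^{i+1}\frac{\overline S_i(y_i)}{\sqrt{\Gamma(y_i,y_i)}}\Big)\to0.\label{eq:mean}
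\end{equation}
\end{theorem}

\pf Let $x=\mu_i+y$ belong to $\mathcal C_i$. Then $x-\hat\mu_k=y+(\mu_i-\mu_k)-(\hat\mu_k-\mu_k)$ and $\E\|\hat\mu_k-\mu_k\|^4=O(1)$. Since $\|H_k\|\le1$ and $y$ is independent of $\mathcal T$,
\[
(x-\hat\mu_k)^TH_k(x-\hat\mu_k)=y^TH_ky+1_{\{k\ne i\}}\mu^TH_k\mu+O_{L^2}(1+\|\mu\|).
\]
Define $\overline R_k$ as in \eqref{eq:H}, with $s_k^{-1}\sum_{j\in J}(x_j-\mu_k)(x_j-\mu_k)^T$ in place of $\widehat\Sigma_{k,J}$. Lemmas \ref{lem:bias} and \ref{lem:center} of Appendix A give
\[
\|H_k-\overline R_k\|_*+\|\E\overline R_k-T_k\|_*\le C,\qquad \|\mu^T(H_k-\widetilde T_k)\mu\|_{L^2}\le C\|\mu\|^2/\sqrt p.
\]
Assumption 3 implies $\|y^TAy\|_{L^2}\le C\|A\|_*$ for every fixed $A$. With Assumption 2, we obtain
\begin{equation}
W(x)=\overline S_i(y)+\sum_{k=0}^1(-1)^{k+1}\frac{y^T(\overline R_k-\E\overline R_k)y}{\sqrt p}+o_p(1),\label{eq:decomp}
\end{equation}
and the remainder does not involve $\theta$.

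Fix labels $i_1,\dots,i_r$ and take independent testing observations with these labels and with centered parts $y^{(1)},\dots,y^{(r)}$. Then $\E\prod_j\epsilon_{i_j}$ is the probability that all of them are misclassified. By Assumption 3 and Lemma \ref{lem:nondeg}, outside an event of arbitrarily small probability, each $\|y^{(j)}\|^2/p$ is bounded above and each $\Gamma(y^{(j)},y^{(j)})$ is bounded below by a positive constant. Condition on such vectors, and apply Proposition \ref{prop:clt} of Appendix B to each of the two independent classes, with $u_j=T_k^{1/2}y^{(j)}/(s_kp)^{1/4}$. The $r$ fluctuation terms in \eqref{eq:decomp} are then asymptotically Gaussian with covariances $\Gamma(y^{(j)},y^{(l)})$, uniformly over the conditioning.

Since the variances are bounded below, the joint distribution functions are uniformly close and the $o_p(1)$ term has no effect. Thus $\E\prod_j\epsilon_{i_j}-\E\prod_j\epsilon^G_{i_j}\to0$ uniformly in $\theta$. Polynomial approximation of $f$ gives \eqref{eq:main}, and $r=1$ gives \eqref{eq:mean}.\epf

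A statement about laws is unavoidable, because $\epsilon_i$ can have a non-vanishing variance (Section \ref{sec:random}). We next give conditions under which the error concentrates, and under which it depends on the means and covariances only.

Recall that $y$ has Poincar\'e constant at most $C_P$ if $\Var f(y)\le C_P\E\|\nabla f(y)\|^2$ for all smooth $f$. We call a class \emph{regular} if $y_k$ has Poincar\'e constant $o(\sqrt p)$, or if $y_k=Bw$, where $\|B\|=O(1)$ and $w\in\mathbb R^p$ has independent centered entries with bounded fourth moments. Let $T_k^\circ=(I+g_k\Sigma_k)^{-1}$, where $g_k$ is the unique positive root of
\begin{equation}
\frac g{\gamma_k}+\frac1{s_k}\Tr\big[g\Sigma_k(I+g\Sigma_k)^{-1}\big]=1.\label{eq:g}
\end{equation}
For $s_k=n_k$, these are the deterministic equivalents used in \cite{bejaoui}. Put
\[
D=T_1^\circ-T_0^\circ,\qquad \xi_i=\theta+(-1)^{i+1}\frac{\mu^TT^\circ_{1-i}\mu}{\sqrt p},\qquad
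V_i=\sum_{k=0}^1\frac{2\big(\Tr[\Sigma_iT_k^\circ(I-T_k^\circ)]\big)^2}{p\big(n_k-\Tr[(I-T_k^\circ)^2]\big)}.
\]

\begin{theorem}\label{th:univ}
Let Assumptions 1--4 hold.

(a) If $\sup_{\|A\|\le1}\Var(y_k^TAy_k)=o(p^2)$ for $k=0,1$, then $\epsilon_i-\E\epsilon_i\pto0$.

(b) If both classes are regular and $\|\mu\|^2=O(\sqrt p)$, then
\begin{equation}
\epsilon_i-\E\,\Phi\Big((-1)^i\frac{\xi_i-y_i^TDy_i/\sqrt p}{\sqrt{V_i}}\Big)\pto0.\label{eq:reg}
\end{equation}
If moreover $\|D\|_F^2=O(\sqrt p)$, then
\begin{equation}
\epsilon_i-\Phi\Big((-1)^i\frac{\xi_i-\Tr[\Sigma_iD]/\sqrt p}{\sqrt{V_i}}\Big)\pto0.\label{eq:univ}
\end{equation}

(c) There are classes with Poincar\'e constants $O(\sqrt p)$, $\mu=0$ and $D=0$ for which \eqref{eq:reg} and \eqref{eq:univ} fail.
\end{theorem}

\pf See Appendix C for (a) and (b), and Section \ref{sec:sharp} for (c).\epf

\noindent{\bf Remark 1.} If $y_i$ is Gaussian, Lyapunov's theorem applies to $y_i^TDy_i/\sqrt p$. Then \eqref{eq:reg} becomes \eqref{eq:univ} with $V_i+\frac2p\Tr[(\Sigma_iD)^2]$ in place of $V_i$. Under the assumptions of \cite{bejaoui}, this is their Theorem 1, provided that $n_i$ is corrected to $n_{1-i}$ in the last term of their $\overline B_i$.

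\noindent{\bf Remark 2.} The design of \cite[Theorem 2]{bejaoui} takes $s_k=n_k$ and
\begin{equation}
\gamma_1^{-1}=\gamma_0^{-1}+(n_0^{-1}-n_1^{-1})\Tr[\Sigma_0T_0^\circ],\label{eq:match}
\end{equation}
under assumptions which imply $\|\Sigma_1-\Sigma_0\|_*=O(\sqrt p)$. Then $g_0$ solves \eqref{eq:g} for $k=1$ with $\Sigma_0$ in place of $\Sigma_1$. This replacement changes the left side by $O(p^{-1/2})$, and the slope in $g$ is at least $1/\gamma_1$. Hence $g_1-g_0=O(p^{-1/2})$ and $\|D\|_F^2\le\|D\|_*=O(\sqrt p)$, so that \eqref{eq:univ} applies to regular classes. A log-concave vector has Poincar\'e constant at most $C\|\Sigma\|\log p$ \cite{klartag} and sub-exponential projections. The Gaussian prediction for this design therefore holds for all log-concave classes with $\|\Sigma_k\|=O(1)$ and $\Tr\Sigma_k=\Theta(p)$.

\medskip
We now turn to the design. The purpose of \eqref{eq:match} is to cancel the part of order $\sqrt p$ in \eqref{eq:S}, which carries no information on the class. For general data this requires matching two matrices, and the scalars $\gamma_0,\gamma_1,\theta$ do not suffice.

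\begin{theorem}\label{th:fail}
Let $p$ be even and let $y_0,y_1$ have the law of $(\sqrt\tau\,w_1,\tau w_2)$, where $\tau$ is uniform on $[1,2]$, $w_1,w_2\sim\mathcal N(0,I_{p/2})$, and all three are independent. Let $s_k=n_k=\Theta(p)$, $n_0/n_1\to\ell\ne1$ and $\|\mu\|^2=o(p)$. For every compact $\mathcal G\subset(0,\infty)$,
\[
\sup_{\gamma_0,\gamma_1\in\mathcal G,\ \theta\in\mathbb R}|\epsilon_0+\epsilon_1-1|\pto0.
\]
\end{theorem}

\pf See Section \ref{sec:fail}.\epf

The relation $\epsilon_0+\epsilon_1=1$ is that of a rule which ignores $x$, and the supremum covers data-driven tuning. The remedy is visible in \eqref{eq:T}: the matrix $T_k$ depends on $s_k$ and not on $n_k$.

\begin{theorem}\label{th:design}
Under Assumptions 1--4, suppose that $y_k$ has the law of $B_kw$, where $w\in\mathbb R^p$ is any centered vector satisfying Assumption 3, $\|B_k\|=O(1)$ and $\|B_1-B_0\|_*=O(\sqrt p)$. Choose $\gamma_0=\gamma_1$ and $s_0=s_1$. Then $\|T_1-T_0\|_*=O(\sqrt p)$, and for $x\in\mathcal C_i$,
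\begin{equation}
W(x)=-\theta+(-1)^i\mu^T\widetilde T_{1-i}\mu/\sqrt p+O_p(1).\label{eq:design}
\end{equation}
With $\theta=0$, we have $\epsilon_i\pto0$ if $\|\mu\|^2/\sqrt p\to\infty$, and $\limsup\E\epsilon_i<1/2$ if $B_0=B_1$ and $\|\mu\|^2=\Theta(\sqrt p)$.
\end{theorem}

\pf See Appendix D.\epf

For instance, on the classes of Theorem \ref{th:fail} with $\|\mu\|^2=p^{3/4}$, the subsampled rule has vanishing error, whereas the rule of \cite{bejaoui} does no better than guessing.

Nothing is lost in the setting of Theorem \ref{th:univ}(b), where the limit depends on $(\gamma_k,s_k)$ only through $g_k$. For $n_1\ge n_0$, the choice $\gamma_1=\gamma_0$, $s_1=n_0$ gives the same $g_1$ as the choice $s_1=n_1$, $\gamma_1^{-1}=\gamma_0^{-1}+(n_0^{-1}-n_1^{-1})\Tr[\Sigma_1T_1^\circ]$. This is \eqref{eq:match} with the trace evaluated in the other class. For priors $\pi_0,\pi_1$, the resulting procedure is as follows.

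\medskip\hrule\smallskip
\noindent{\bf Algorithm 1:} R-QDA with equal subsample sizes.
\smallskip\hrule\smallskip
\noindent{\bf Input:} training data, $\gamma>0$, and an integer $h\to\infty$ with $h=o(p)$.
\begin{enumerate}
\item Set aside $h$ observations of each class, and let $n_0,n_1$ count the remaining ones.
\item Form \eqref{eq:W} with $\gamma_0=\gamma_1=\gamma$ and $s_0=s_1=\min(n_0,n_1)$.
\item Choose $\theta$ to minimize the empirical value of $\pi_0\epsilon_0+\pi_1\epsilon_1$ on the observations set aside.
\end{enumerate}
\smallskip\hrule\medskip

By the Dvoretzky--Kiefer--Wolfowitz inequality, the last step attains $\inf_\theta(\pi_0\epsilon_0+\pi_1\epsilon_1)$ up to $O_p(h^{-1/2})$. In practice, \eqref{eq:H} can be replaced by an average over $M$ independent random subsets. This changes $W(x)$ by $O_p(M^{-1/2})$, because the estimates leading to \eqref{eq:decomp}, together with \eqref{eq:ES}, bound $W(x)-\overline S_i(y)$ in $L^2$ when a single subset is used.

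\section{Worked examples}
\label{sec:ex}
The following examples are analytical. In each of them, uniqueness in \eqref{eq:T} forces $T_k$ to share the orthogonal symmetries of $y_k$.

\subsection{An error rate that stays random}
\label{sec:random}
Let both $y_k$ have the law of $\sqrt\tau\,w$, with $w\sim\mathcal N(0,I_p)$ and an independent $\tau$ uniform on $[1,2]$. Take $s_k=n_k=p$, $\gamma_k=1$, $\mu=0$ and $\theta=0$. Then $\overline S_i=0$, $T_k=t_0I$ and $\Gamma(y,y)=\sigma^2\|y\|^4/p^2$, with $t_0\ge c$ and $\sigma\le C$.

Let $r$ be the correlation kernel of $\Gamma$, evaluated at two independent copies of $y_0$. The Gaussian orthant formula gives $\Var\epsilon_0^G=\frac1{2\pi}\E\arcsin r$. Powers of $r$ are positive semidefinite kernels, so they have nonnegative means, and $\E\arcsin r\ge\E r=\Var(\Tr Z)/\sigma^2$. Since $({\rm Id}-\cL_0)^{-1}(I)$ is a multiple of $I$ by a factor at least one, the term $k=0$, $m=1$ of \eqref{eq:Gamma} yields
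\[
\Var(\Tr Z)\ge t_0^2\Var(\|a_0\|^2/p)=t_0^2\Var b_0\ge c.
\]
By Theorem \ref{th:main}, $\liminf\Var\epsilon_0>0$.

\subsection{Sharpness of the Poincar\'e condition}
\label{sec:sharp}
Keep the same parameters, but let $y_0\sim\mathcal N(0,I_p)$ and $y_1=\sqrt\tau\,w$ with $\tau$ uniform on $[1-p^{-1/4},1+p^{-1/4}]$. The Poincar\'e inequalities for $w$ and for $\tau$ give
\[
\Var f(y_1)\le C\E\|\nabla f\|^2+Cp^{-1/2}\,\E_\tau\big(\E_w[w^T\nabla f]\big)^2\le C\sqrt p\,\E\|\nabla f\|^2.
\]
Here $\Sigma_0=\Sigma_1=I$, so \eqref{eq:reg} and \eqref{eq:univ} both predict $1/2$.

On the other hand, $T_k=t_kI$, where $t_k+\E\varphi(t_k\|y_k\|^2/p)=1$ and $\varphi(x)=x/(1+x)$. The left side has slope in $[1,2]$ as a function of $t_k$. Let $t_*+\varphi(t_*)=1$ with $t_*>0$. Taylor's formula gives $t_0=t_*+O(1/p)$. Jensen's inequality in $w$ and the strict concavity of $\varphi$ give $\E\varphi(t_*\|y_1\|^2/p)\le\varphi(t_*)-c\Var\tau$, so $t_1\ge t_*+cp^{-1/2}$. Thus $\overline S_0(y_0)\ge c$ and $\Gamma(y_0,y_0)\le C$ with probability tending to one. By \eqref{eq:mean}, $\limsup\E\epsilon_0<1/2$, which proves Theorem \ref{th:univ}(c).

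\subsection{Failure of two regularization parameters}
\label{sec:fail}
In the setting of Theorem \ref{th:fail}, $T_k={\rm diag}(t_{k1}I,t_{k2}I)$. Put $d_r=t_{1r}-t_{0r}$. We claim that $|d_1|+|d_2|\ge c$ for large $p$, uniformly on $\mathcal G^2$. Otherwise, along a subsequence, $\gamma_k$ converges to a limit that we also call $\gamma_k$, $p/n_k\to c_k$ with $c_0\neq c_1$, and $t_{kr}\to t_r>0$ for both $k$. With $q(\tau)=(t_1\tau+t_2\tau^2)/2$, equation \eqref{eq:T} becomes
\[
t_r^{-1}-1=\E\frac{\tau^r}{\gamma_k^{-1}+c_kq(\tau)},\qquad r=1,2,\quad k=0,1.
\]
Hence $\E[\tau h]=\E[\tau^2h]=0$ for $h=(\gamma_0^{-1}+c_0q)^{-1}-(\gamma_1^{-1}+c_1q)^{-1}$. The function $h$ has the sign of the strictly monotone function $\gamma_1^{-1}-\gamma_0^{-1}+(c_1-c_0)q$. Since $\E[\tau h]=0$, it changes sign at exactly one point $\tau_*$. Then $\E[\tau(\tau-\tau_*)h]\ne0$, a contradiction.

By \eqref{eq:decomp} and \eqref{eq:ES}, for a testing observation of either class,
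\[
W(x)/\sqrt p=-\theta/\sqrt p+(d_1\tau+d_2\tau^2)/2+o_p(1).
\]
The remainder does not involve $\theta$. It is uniform on $\mathcal G^2$, because $H_k$ and, by Lemma \ref{lem:stab}, $T_k$ are Lipschitz in $\gamma_k$ for the spectral norm. By the claim, the probability that $d_1\tau+d_2\tau^2$ falls in an interval of length $\delta$ tends to zero with $\delta$, uniformly. So $\epsilon_0$ and $\epsilon_1$ are uniformly within $o_p(1)$ of the probabilities of two complementary events. This proves Theorem \ref{th:fail}.

\section{Conclusion}
We have obtained the limiting law of the error of R-QDA with imbalanced classes, without a model for the dependence between features. The Gaussian theory extends to Poincar\'e constants $o(\sqrt p)$ and can fail at order $\sqrt p$. For general data, imbalance creates a matrix-valued bias. Two regularization parameters cannot always remove it, but equal subsample sizes do. Our results concern the family \eqref{eq:W}. They provide neither convergence rates nor optimality among all classifiers.

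\section*{Appendix A. Deterministic equivalents}
In the appendices we fix a class, drop its index, and write $n$ for $s_k$ and $z$ for $\sqrt{\gamma_k}\,y_k$. Choose a constant $K\ge1$ with $\|v^Tz\|_{L^4}\le K\|v\|$ for all $v$, so that $\E\|z\|^4\le K^4p^2$. Put $t=1/(1+K^2)$ and $\rho=1-t$. For $Q\succeq0$, let $b_Q=(1+z^TQz/n)^{-1}$ and $M(Q)=\E[b_Qzz^T]$.

The continuous map $Q\mapsto(I+M(Q))^{-1}$ takes its values in $\mathcal Q=\{tI\preceq Q\preceq I\}$, so it has a fixed point $T$ by Brouwer's theorem. With $b=b_T$ and $a=\sqrt b\,T^{1/2}z$,
\[
\|a\|^2=n(1-b)\le n,\qquad \Omega:=\E[aa^T]=I-T\preceq\rho I.
\]
For symmetric $A$, we have $|a^TAa|\le\min(n\|A\|,a^T|A|a)$ and $\|a^TAa\|_{L^2}\le K^2\|A\|_*$. Therefore
\begin{equation}
\|\cL(A)\|\le\rho\|A\|,\qquad\|\cL(A)\|_*\le\rho\|A\|_*,\qquad\|\cL(A)\|\le K^4\|A\|_*/n.\label{eq:L}
\end{equation}
For $m\ge1$, it follows that
\begin{equation}
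n\|\cL^m(uv^T)\|\le C\rho^m\|u\|\|v\|,\qquad |c_m(u,v)|\le C\rho^m\|u\|^2\|v\|^2.\label{eq:decay}
\end{equation}

\begin{lemma}\label{lem:stab}
If $Q\in\mathcal Q$ and $Q^{-1}=I+M(Q)+\Delta$, then $\|Q-T\|\le\|\Delta\|$ and $\|Q-T\|_*\le C(\|\Delta\|_*+p\|\Delta\|^2)$. In particular, $T$ is unique.
\end{lemma}

\pf Let $\alpha$ be the largest number with $\alpha Q\preceq T$. If $\alpha<1$, then $b_Q\ge\alpha b$, whence $Q^{-1}-\alpha T^{-1}\succeq(1-\alpha-\|\Delta\|)I$. The left side is singular, so $1-\alpha\le\|\Delta\|$. In all cases $Q-T\preceq\|\Delta\|I$. Exchanging $Q$ and $T$ gives the first bound.

Put $A=Q-T$. We have $T^{-1}-Q^{-1}=T^{-1}AT^{-1}+O(\|A\|^2)$ in spectral norm. Since $|b\,z^TAz/n|\le\|A\|/t$, we also have $b-b_Q=b^2z^TAz/n+O(\|A\|^2)$ uniformly in $z$. Subtracting the two equations shows that $\widetilde A=T^{-1/2}AT^{-1/2}$ satisfies
\[
\widetilde A=\cL(\widetilde A)-T^{1/2}\Delta T^{1/2}+O(\|\Delta\|^2)
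\]
in spectral norm. Take nuclear norms and use \eqref{eq:L}.\epf

Let $z_0,\dots,z_{n-1}$ be independent copies of $z$. In Appendices A and B, subscripts on $z,a,b$ now refer to these samples. Let $R=(I+\frac1n\sum_jz_jz_j^T)^{-1}$, let $R_0$ be the same matrix without the term $j=0$, and put $\beta=(1+z_0^TR_0z_0/n)^{-1}$. Then
\begin{equation}
R=R_0-\beta R_0z_0z_0^TR_0/n,\qquad Rz_0=\beta R_0z_0.\label{eq:SM}
\end{equation}
Write $\E_j$ for integration over $z_j$. The Efron--Stein inequality \cite{efron} states that $\Var F\le\sum_j\E(F-\E_jF)^2\le\sum_j\E(F-F_j)^2$ whenever $F_j$ does not depend on $z_j$. By \eqref{eq:SM},
\begin{equation}
\Var(u^TRv)\le K^4\|u\|^2\|v\|^2/n,\label{eq:ES}
\end{equation}
and the same bound holds for $R_0$.

\begin{lemma}\label{lem:bias}
We have $\|\E R-T\|_*\le C$ and $\|\E R-T\|+\|\E R_0-T\|+\|\beta-b_0\|_{L^2}\le Cn^{-1/2}$.
\end{lemma}

\pf Write $z=z_0$ and $Q=\E R_0$. Operator convexity of the inverse gives $Q\in\mathcal Q$, and \eqref{eq:SM} gives $\|\E R-Q\|\le K^2/n$. Taking expectations in $I=R+\frac1n\sum_jz_jz_j^TR$ yields
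\[
I=(I+M(Q))Q+(\E R-Q)+\Xi,\qquad\Xi=\E[(\beta-b_Q)zz^TR_0].
\]
Let $e=z^T(R_0-Q)z/n$. Then $\E[e\mid z]=0$, $\E[e^2\mid z]\le K^4\|z\|^4/n^3$, and
\[
\beta-b_Q=-\beta b_Qe=-b_Q^2e+\beta b_Q^2e^2.
\]
Since $b_Q\|z\|^2\le n/t$, we get $\|\beta-b_Q\|_{L^2}\le Cn^{-1/2}$, and hence $\|\Xi\|\le Cn^{-1/2}$. For $\|B\|\le1$,
\[
\Tr[B\Xi]=-\E\big[b_Q^2\,e\,z^T(R_0-Q)Bz\big]+\E\big[\beta b_Q^2e^2z^TR_0Bz\big].
\]
By \eqref{eq:ES}, applied given $z$, these terms are bounded by $C\E[b_Q^2\|z\|^4]/n^2$ and $C\E[b_Q^2\|z\|^6]/n^3$. Both are $O(1)$, so $\|\Xi\|_*\le C$. Apply Lemma \ref{lem:stab} with $\Delta=(\E R-Q+\Xi)Q^{-1}$, and note that $|b_Q-b_0|\le\|Q-T\|/t$.\epf

\begin{lemma}\label{lem:center}
Let $H=(I+\gamma\widehat\Sigma)^{-1}$ be built from the same $n$ samples. Then $\|H-R\|_*\le C$, and $\|v^T(H-\widetilde T)v\|_{L^2}\le Cn^{-1/2}$ for unit vectors $v$. Moreover, $\widetilde T\succeq T$.
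\end{lemma}

\pf Let $\bar z=\frac1n\sum_jz_j$, $\nu=\E[bz]$ and $R'=(R^{-1}-\bar z\bar z^T)^{-1}\preceq I$. Then $\|H-R'\|\le1/(n-1)$ and
\[
R'=R+\frac{R\bar z\bar z^TR}{1-\bar z^TR\bar z},\qquad\widetilde T=T+\frac{T\nu\nu^TT}{\E b-\nu^TT\nu}.
\]
This proves the first bound. Cauchy--Schwarz gives $\nu\nu^T\preceq(\E b)M(T)$, so $\E b-\nu^TT\nu\ge t\,\E b\ge c$, which also proves the last claim.

The quantity $v^TR'v$ is at most one, and it is a function of $(v^TRv,\,v^TR\bar z,\,1-\bar z^TR\bar z)$ that is Lipschitz near $(v^TTv,\,v^TT\nu,\,\E b-\nu^TT\nu)$. It suffices to show that these triples are within $O(n^{-1/2})$ in $L^2$. For the first entry, use \eqref{eq:ES} and Lemma \ref{lem:bias}. For the others, put $\bar z_0=\bar z-z_0/n$ and $x=z_0^TR_0\bar z_0$. As $\E\|\bar z_0\|^4\le C$, we have $\|x\|_{L^4}\le C$. By \eqref{eq:SM},
\[
R\bar z-R_0\bar z_0=\frac{\beta(1-x)R_0z_0}n,\qquad \bar z^TR\bar z-\bar z_0^TR_0\bar z_0=\frac{1-\beta(1-x)^2}n.
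\]
Both variances are thus $O(1/n)$ by Efron--Stein. Exchangeability and Lemma \ref{lem:bias} give $\E[R\bar z]=\E[\beta R_0z_0]=T\nu+O(n^{-1/2})$ in norm, and the same follows for $\E[R_0\bar z_0]$. Finally,
\[
\E[\bar z^TR\bar z]=\E[\beta x]+1-\E\beta=\nu^TT\nu+1-\E b+O(n^{-1/2}).
\]
\epf

\begin{lemma}\label{lem:nondeg}
$\Gamma(y_i,y_i)$ is bounded away from zero in probability.
\end{lemma}

\pf Keep only the term $k=i$, $m=2$ of \eqref{eq:Gamma}, and let $u=T^{1/2}y_i/(np)^{1/4}$, so that $\|u\|=O_p(1)$. We have $c_2(u,u)=2n\|\cL(uu^T)\|_F^2\ge\frac{2n}p(\Tr\cL(uu^T))^2$. For $\delta>0$,
\[
\Tr\cL(uu^T)=\E_a[(u^Ta)^2(1-b)]\ge\delta\big(u^T\Omega u-K^2\|u\|^2\,\PP[1-b<\delta]^{1/2}\big).
\]
By Assumption 4, $1-b=\|a\|^2/n$ is bounded away from zero in probability. It remains to prove the same for $u^T\Omega u$, which has the law of $a^T\Omega a/(\gamma b\sqrt{np})\ge c\,a^T\Omega a/n$. If $\Pi$ is the spectral projector of $\Omega$ on $[0,\delta)$, then $a^T\Omega a\ge\delta(\|a\|^2-\|\Pi a\|^2)$ and $\E\|\Pi a\|^2\le\delta p$. Markov's inequality with $\delta$ small concludes the proof.\epf

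\section*{Appendix B. Fluctuations of the resolvent}
Put $\zeta_j=T^{1/2}z_j$ and $G=T^{-1/2}RT^{-1/2}=(T+\frac1n\sum_j\zeta_j\zeta_j^T)^{-1}$. Define $G_0$ from $R_0$ in the same way.

\begin{proposition}\label{prop:clt}
Let $\overline G$ be the average of $G$ over all $n$-subsets of $N\ge n$ independent samples. Let $u_1,\dots,u_r$ be deterministic with bounded norms. Then the L\'evy--Prokhorov distance between the law of $(\sqrt n\,u_j^T(\overline G-\E G)u_j)_{j\le r}$ and the centered Gaussian law with covariances $\sum_{m\ge1}(n/N)^mc_m(u_j,u_l)$ tends to zero.
\end{proposition}

We approximate $G$ by sums over paths of distinct samples. Moment calculations for related sums over cycles appear in \cite{banerjee}. Below, $\|u\|=O(1)$. Constants $C$ do not depend on the path lengths $l,m,d$, while $o(\cdot)$ and $O(\cdot)$ are taken at fixed lengths.

\subsection*{1) Diagrams}
Set $f_u(j)=u^Ta_j$ and $\chi(j,l)=a_j^Ta_l/\sqrt n$ for $j\ne l$. Their fourth powers are uniformly integrable. For $\chi$ this holds even conditionally on $z_l$, because $\|a_l\|\le\sqrt n$. A prime denotes truncation, as in $\chi'=\chi1_{\{|\chi|\le\log n\}}$. Thus $\|\chi-\chi'\|_{L^4}+\|f_u-f_u'\|_{L^4}\to0$.

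A \emph{diagram} is a fixed finite multigraph without loops, whose vertices carry independent samples and whose edges carry $\chi'$. Vertices may also carry \emph{legs}, which are functions of their sample that are $O(\log n)$ and bounded in $L^4$. The degree of a vertex counts edges and legs. The value of the diagram is the expectation of the product of all factors.

\begin{lemma}\label{lem:diag}
Suppose that all degrees are at most four. Then the value is $O(1)$, and it changes by $o(1)$ if primes are removed. It is $o(1)$ if some two vertices are joined by exactly one edge.
\end{lemma}

\pf Finner's inequality \cite{finner} gives $\E\prod_e|h_e|\le\prod_e\|h_e\|_{L^4}$ when each independent variable enters at most four of the functions $h_e$. This proves the first claim and, by telescoping, the second.

For the third, remove the prime from the single edge $(j,l)$ and condition on all other vertices. The remaining factors have the form $F_1(z_j)F_2(z_l)$, with $F_1,F_2$ bounded by a power of $\log n$. Since $\Omega\preceq I$,
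\[
|\E[\chi F_1F_2]|=n^{-1/2}\big|\E[aF_1]^T\E[aF_2]\big|\le n^{-1/2}\|F_1\|_{L^2}\|F_2\|_{L^2}\to0.
\]
\epf

\subsection*{2) Sums over paths}
For a function $h$ of $m$ samples and an index set of size $N-O(1)$, put
\[
I_m(h)=N^{-m/2}\sum_{j_1,\dots,j_m\text{ distinct}}\ \prod_{q=1}^m(1-\E_{j_q})\,h(z_{j_1},\dots,z_{j_m}).
\]
Terms with different sets of indices are orthogonal, so
\begin{equation}
\E I_m(h)^2\le m!\,\E h^2.\label{eq:U}
\end{equation}
Let $v_m=a^T\cL^m(uu^T)a$, which lies in $[0,C\rho^m]$ for $m\ge1$, and let $\psi_u'=f_u'^2+\sum_{m\ge1}v_m$. Define $X_1(u)=I_1(\psi'_u)$ and
\[
X_m(u)=I_m\big(f_u'(1)\chi'(1,2)\cdots\chi'(m-1,m)f_u'(m)\big),\qquad m\ge2.
\]
Next, take $N=n$ and the index set $\{1,\dots,n-1\}$, and call the sample $z_0$ the root. Define $P_0=f'_u(0)$ and, with the root held fixed,
\[
P_m=I_m\big(f_u'(1)\chi'(1,2)\cdots\chi'(m-1,m)\chi'(m,0)\big),\qquad m\ge1.
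\]
Let $P_{l,m}$ be the part of the product $P_lP_m$ in which the two index tuples are disjoint. On the same index set, let
\[
Y_j=(a_ja_j^T-\Omega)/n,\qquad w_0=u,\qquad w_m=\sum_{j_1,\dots,j_m\text{ distinct}}Y_{j_1}\cdots Y_{j_m}u.
\]
Without the primes, $P_m$ would equal $a_0^Tw_m$. By \eqref{eq:U} and Finner's inequality, $\|P_m-a_0^Tw_m\|_{L^2}\to0$. Unfolding \eqref{eq:c} also gives, for $m\ge2$,
\begin{equation}
c_m(u,v)=2\,\E\big[f_u(1)f_v(1)\,\chi(1,2)^2\cdots\chi(m-1,m)^2f_u(m)f_v(m)\big].\label{eq:cpath}
\end{equation}

\begin{lemma}\label{lem:mom}
(i) Up to $o(1)$, the mixed moments of the $X_m(u)$ are those of centered Gaussian variables with $\Cov(X_l(u),X_m(v))=1_{\{l=m\}}c_m(u,v)$.

(ii) $\|P_m\|_{L^4}\le C\rho^{m/2}+o(1)$, and $P_m^4$ is uniformly integrable for fixed $m$.

(iii) $P_lP_m=P_{l,m}+1_{\{l=m\ge1\}}v_m(z_0)+o_{L^2}(1)$.

(iv) $\E\|w_m\|^2\le C\rho^m+o(1)$, also if one index is omitted from the sum.
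\end{lemma}

\pf Expand the expectation of a product of path sums with $q$ index positions in total. Group the terms by the partition of the positions into blocks of equal indices. A partition with a singleton contributes zero, by centering. A partition with fewer than $q/2$ blocks contributes at most $N^{-1/2}$ times a power of $\log n$. Only pairings remain, each with weight $1+o(1)$, and paired positions belong to different paths.

Because $\E[(h-\E h)(h'-\E h')]=\E[hh']-\E h\,\E h'$, each pairing gives a signed sum of diagrams. In these, a pair is either merged into one vertex or left as two independent vertices with a factor $-1$. We count $\psi_u'$ as two legs $\sqrt{\psi_u'}$. A vertex other than the root lies on at most two paths, so its degree is at most four.

If the root also has degree at most four, Lemma \ref{lem:diag} discards every diagram with a single edge. In the other diagrams, each edge of a path is shared with a second path. Consecutive edges meet at a vertex other than the root, so this second path is the same all along. By symmetry the two paths have the same edges. Thus, up to $o(1)$, paths with at least one edge occur in coinciding couples, with all their vertices merged, and distinct couples can share only the root. The one-vertex paths $X_1$ are paired among themselves and produce covariances.

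Two paths of type $X_m$, $m\ge2$, can coincide in two orientations. With \eqref{eq:cpath}, this gives Wick's formula and proves (i).

Two rooted paths can coincide in only one way. Hence $\E P_m^4=3\E v_m^2+o(1)$ for $m\ge1$. Given $z_0$, the edges at the root become legs, so the same expansion gives $\E[P_m^6\mid z_0]=O(1)$ uniformly. This proves (ii), the case $m=0$ being Assumption 3.

Claim (iii) is trivial if $lm=0$. Otherwise, let $\Lambda=P_lP_m-P_{l,m}$ be the sum over intersecting tuples. In $\E\Lambda^2$ and $\E[\Lambda v_m]$, intersecting paths must coincide. Both expectations thus equal $1_{\{l=m\}}\E v_m^2+o(1)$, which proves (iii).

For (iv), replace $a_0$ by an independent vector $\sigma$ of $p$ independent random signs. Lemma \ref{lem:diag} remains valid, since $\|\sigma\|^2=O(n)$ and $\E\sigma\sigma^T=I$. Hence $\E\|w_m\|^2=\E(\sigma^Tw_m)^2=\Tr\cL^m(uu^T)+o(1)$, and \eqref{eq:L} applies.\epf

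\subsection*{3) Expansion of the resolvent}
\begin{lemma}\label{lem:exp}
For $w=\sum_{m=0}^d(-1)^mw_m$, we have $\E\|G_0u-w\|^2\le C\rho^d+o(1)$.
\end{lemma}

\pf Let $w_m^{(j)}$ be the part of $w_m$ that avoids the index $j$. Then $w_{m+1}=\sum_jY_jw_m^{(j)}$ and $\sum_jw_m^{(j)}=(n-1-m)w_m$. We first show that, for $m\ge1$,
\begin{equation}
\zeta_j^Tw_m=\zeta_j^Tw_m^{(j)}+(1-b_j)\zeta_j^Tw_{m-1}^{(j)}+O_{L^2}(n^{-1/2}).\label{eq:rec}
\end{equation}
In the products containing $j$, split $Y_j$ into $a_ja_j^T/n$ and $-\Omega/n$. The first piece in the first position gives the second term of \eqref{eq:rec}, because $\zeta_j^Ta_ja_j^T/n=(1-b_j)\zeta_j^T$. Every other choice of piece and position gives a sum over $m-1$ distinct indices that is centered in each of them. As in \eqref{eq:U}, its second moment is at most $(m-1)!\,n^{m-1}$ times that of one summand.

We have $\E Y_j^2\preceq I/n$ and $\E(v^TY_jv')^2\le K^4\|v\|^2\|v'\|^2/n^2$. Therefore
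\[
\E(v^TY_1\cdots Y_qv')^2\le K^4\|v\|^2\|v'\|^2n^{-q-1},\qquad q\ge1.
\]
A summand containing $\Omega/n$ has second moment $O(n^{-m-1})$. A summand with $a_ja_j^T/n$ in position $q\ge2$ has the form $n^{-1}(\zeta_j^TY\cdots Ya_j)(a_j^TY\cdots Yu)$, and its two factors are independent given $z_j$. Its second moment is at most a constant times
\[
n^{-2}\,\E\big[\|\zeta_j\|^2n^{1-q}\,(1+(a_j^Tu)^2)\,n^{q-m}\big]=O(n^{-m}).
\]
This proves \eqref{eq:rec}.

Summing \eqref{eq:rec} with alternating signs gives
\[
\zeta_j^Tw=b_j\sum_{m<d}(-1)^m\zeta_j^Tw_m^{(j)}+e_j,\qquad e_j=(-1)^d\zeta_j^Tw_d^{(j)}+O_{L^2}(n^{-1/2}).
\]
By Lemma \ref{lem:mom}(iv), $\E e_j^2\le C\rho^d+o(1)$. Multiply by $\zeta_j/n$, sum over $j\ge1$, and use $b_j\zeta_j\zeta_j^T/n=Y_j+\Omega/n$. With $S=\frac1n\sum_{j\ge1}\zeta_j\zeta_j^T$, we find
\[
Sw=(u-w)+\Omega\big(w-(-1)^dw_d\big)+\frac1n\sum_j\zeta_je_j+O_{L^2}(1/n).
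\]
Since $T+\Omega=I$ and $G_0=(T+S)^{-1}$, it follows that
\[
w-G_0u=-(-1)^dG_0\Omega w_d+\frac1n\sum_jG_0\zeta_je_j+O_{L^2}(1/n).
\]
Now $\|G_0\|\le1/t$, and the squared norm of the middle term is at most $\|G_0SG_0\|\frac1n\sum_je_j^2\le\frac1{tn}\sum_je_j^2$. The lemma follows.\epf

\subsection*{4) Proof of Proposition \ref{prop:clt}}
Let $P=a_0^TG_0u$ and $P^{(d)}=\sum_{m\le d}(-1)^mP_m$. Lemma \ref{lem:exp} gives $\|P-P^{(d)}\|_{L^2}\le C\rho^{d/2}+o(1)$. The same bound holds in $L^4$. Indeed, for $d'>d$ and $L>0$, Lemma \ref{lem:mom}(ii) gives
\[
\big\|\min(|P-P^{(d)}|,L)\big\|_{L^4}\le\|P^{(d')}-P^{(d)}\|_{L^4}+\big(L\|P-P^{(d')}\|_{L^2}\big)^{1/2}\le C\rho^{d/2}+CL^{1/2}\rho^{d'/4}+o(1).
\]
Let $n$, then $d'$, then $L$ tend to infinity. The last limit is justified because $(P-P^{(d)})^4$ is uniformly integrable, by Assumption 3 and Lemma \ref{lem:mom}(ii).

Square the approximation and discard the products $P_lP_m$ with $l+m>d$, using Lemma \ref{lem:mom}(ii). Then apply Lemma \ref{lem:mom}(iii) and $\sum_{m>d/2}v_m\le C\rho^{d/2}$. With $\eta_d=Cd^2\rho^{d/2}$, this yields
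\begin{equation}
\Big\|P^2-\psi'_u(z_0)-\sum_{1\le l+m\le d}(-1)^{l+m}P_{l,m}\Big\|_{L^2}\le\eta_d+o(1).\label{eq:square}
\end{equation}

Put $F=\sqrt n\,u^T(G-\E G)u$ and $F_d=\sum_{m=1}^{d+1}(-1)^mX_m(u)$, both built on $z_0,\dots,z_{n-1}$. By \eqref{eq:SM},
\[
\sqrt n(1-\E_0)F=-(1-\E_0)\big[\beta(\zeta_0^TG_0u)^2\big]=-(1-\E_0)P^2+o_{L^2}(1).
\]
Here we used that $\beta-b_0$ is bounded and tends to zero in probability, and that $(\zeta_0^TG_0u)^4$ is uniformly integrable. Cutting each path of $F_d$ at the index $0$ gives the exact identity
\[
\sqrt n(1-\E_0)F_d=-(1-\E_0)\Big[\psi_u'(z_0)+\sum_{1\le l+m\le d}(-1)^{l+m}P_{l,m}\Big].
\]
The difference $F-F_d$ is centered and symmetric in the samples. Efron--Stein and \eqref{eq:square} thus give $\|F-F_d\|_{L^2}\le\eta_d+o(1)$.

Averaging over the $n$-subsets of $N$ samples does not increase this error. A given $m$-tuple lies in a fraction $(1+o(1))(n/N)^m$ of the subsets. So the average of $X_m(u)$ is $(1+o(1))(n/N)^{m/2}$ times the sum $X_m(u)$ built on all $N$ samples. Pass to a subsequence along which $n/N$ and all $c_m(u_j,u_l)$ converge. By Lemma \ref{lem:mom}(i), the averaged variables $F_d$ converge jointly to a Gaussian vector, whose covariance is the stated series cut at $m=d+1$. Letting $d\to\infty$ and using \eqref{eq:decay} completes the proof.\epf

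\section*{Appendix C. Proof of Theorem \ref{th:univ}(a) and (b)}
Let $y$ be a centered testing vector of class $i$, and put $u=T^{1/2}y/(np)^{1/4}$.

\subsection*{1) Concentration of the error}
Under the hypothesis of (a), both $b\in[0,1]$ and $z^TAz/n$ are within $o(1)$ of bounded constants in $L^2$, uniformly over $\|A\|\le1$. Hence
\begin{equation}
\sup_{\|A\|\le1}\Var(a^TAa/n)\to0.\label{eq:thin}
\end{equation}
Let $u'$ be an independent copy of $u$. We show that $c_m(u,u')\pto0$ for each $m$. By \eqref{eq:decay} and Lemma \ref{lem:nondeg}, the Gaussian scores of two independent testing vectors then have vanishing correlation. This gives $\Var\epsilon_i^G\to0$, and (a) follows from Theorem \ref{th:main}.

For $m\ge2$, we have $c_m(u,u')\ge0$, because $\cL$ is positive semidefinite for the trace inner product. With $\Sigma_u=\E uu^T$, formula \eqref{eq:cpath} and Finner's inequality give
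\[
\E c_m(u,u')=2\E\big[(a_1^T\Sigma_ua_m)^2\chi(1,2)^2\cdots\chi(m-1,m)^2\big]=O(1/n),
\]
since $\|\Sigma_u\|=O(1/n)$.

For $m=1$, consider the operator $\mathcal K\varphi=\E_u[\varphi(u)(\psi_u-\E_a\psi_u)]$ from $L^2(u)$ to $L^2(a)$. Its Hilbert--Schmidt norm is $O(1)$. As $\|\E[\varphi\,uu^T]\|\le C\|\varphi\|_{L^2}/n$, relations \eqref{eq:L} and \eqref{eq:thin} give $\|\mathcal K\|\to0$. The kernel of $\mathcal K^*\mathcal K$ is $c_1$, so $\E c_1(u,u')^2\le\|\mathcal K\|^2\|\mathcal K\|_{HS}^2\to0$.

\subsection*{2) The mean for regular classes}
For regular classes, there is $\kappa=o(\sqrt p)$ such that
\begin{equation}
\Var(y_k^TAy_k)\le\kappa\|A\|_F^2,\qquad k=0,1.\label{eq:kappa}
\end{equation}
This follows from the Poincar\'e inequality or, for independent entries, by direct expansion. In particular, (a) applies.

Let $b^\circ=(1+\E z^TT^\circ z/n)^{-1}$. By \eqref{eq:g}, $T^\circ$ satisfies the equation of Lemma \ref{lem:stab} with $\Delta=\E[(b^\circ-b_{T^\circ})zz^T]$. Taylor's formula and \eqref{eq:kappa} show that $\E(b^\circ-b_{T^\circ})^2$ and $|\E(b^\circ-b_{T^\circ})|$ are $O(\kappa/p)$. Hence $\|\Delta\|^2=O(\kappa/p)$, and for $\|B\|\le1$,
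\[
\Tr[B\Delta]=\Cov(b^\circ-b_{T^\circ},z^TBz)+\E[b^\circ-b_{T^\circ}]\,\E[z^TBz]=O(\kappa).
\]
Thus $\|T-T^\circ\|_*=o(\sqrt p)$ and $\|T-T^\circ\|\to0$. Also $\nu=\E[(b-\E b)z]\to0$, so $\|\widetilde T-T^\circ\|\to0$. It follows that
\[
\overline S_i(y)=-\xi_i+y^TDy/\sqrt p+o_p(1).
\]

\subsection*{3) The variance for regular classes}
First fix a bounded $u$. Let $A_j=n\cL^j(uu^T)$ and $\omega=\Tr[\Omega^2]/n\le\rho$. For $j\ge1$, $\|A_j\|\le C\rho^j$, and \eqref{eq:thin} gives
\[
\frac{\Tr[\Omega A_j]}n=\E\Big[\frac{a^TA_{j-1}a}n\,\frac{a^T\Omega a}n\Big]=\omega\frac{\Tr[\Omega A_{j-1}]}n+o(1)=\omega^ju^T\Omega u+o(1).
\]
For $m\ge2$, we deduce
\begin{equation}
c_m(u,u)=2\E\big[(u^Ta)^2a^TA_{m-1}a/n\big]=2\omega^{m-1}(u^T\Omega u)^2+o(1).\label{eq:cm}
\end{equation}
Similarly, $c_1(u,u)=\Var((u^Ta)^2)+o(1)$. Put $x=T^{1/2}u$ and $\Sigma_z=\E zz^T$. Since $b$ concentrates, Assumption 3 gives
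\[
c_1(u,u)=2(u^T\Omega u)^2+(\E b)^2k_4(x)+o(1),\qquad k_4(x)=\E_z(x^Tz)^4-3(x^T\Sigma_zx)^2.
\]
We claim that $\E|k_4(x)|\to0$ for the random vector $x=Ty/(np)^{1/4}$. If $z=Bw$ with independent entries in $w$, then $|k_4(x)|\le C\sum_j(B^Tx)_j^4$, which has mean $O(1/p)$.

Suppose instead that $z$ has Poincar\'e constant $C_P=o(\sqrt p)$. A related link between isoperimetry and the normality of inner products is found in \cite{jiang}. Let $\varphi(x)$ be the sign of $k_4(x)$, let $q=\E x^T\Sigma_zx$, and define
\[
F(z)=\E_x\big[\varphi(x)\,x\,\big((x^Tz)^3-3q\,x^Tz\big)\big].
\]
By \eqref{eq:kappa}, $\Var(x^TAx)\le C\kappa\|A\|_F^2/p^2$, so $\E|k_4(x)|=\E[z^TF(z)]+o(1)$. The Jacobian is $\nabla F=3\E_x[h\,xx^T]$, where $h=\varphi(x)((x^Tz)^2-q)$. Testing it against matrices of unit Frobenius norm gives
\[
\|\nabla F\|_F\le C|\E_xh|/\sqrt p+C\sqrt\kappa\,(\E_xh^2)^{1/2}/p.
\]
Here $\E h^2\le C$. Moreover, $\E_xh=z^T\E[\varphi\,xx^T]z-q\E\varphi$ has mean $O(\sqrt{\kappa/p})$ and variance $O(\kappa/p)$, because $\|\E[\varphi\,xx^T]\|\le C/p$. Hence $\E\|\nabla F\|_F^2\le C\kappa/p^2$. As $z$ is centered,
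\[
|\E[z^TF(z)]|\le\big(\E\|z\|^2\;C_P\,\E\|\nabla F\|_F^2\big)^{1/2}\le C\sqrt{C_P\kappa/p}\to0.
\]
So \eqref{eq:cm} also holds for $m=1$, in probability.

Finally, $u^T\Omega u=\Tr[\Sigma_iT^\circ(I-T^\circ)]/\sqrt{np}+o_p(1)$ and $\omega=\Tr[(I-T^\circ)^2]/n+o(1)$. Summing the geometric series in \eqref{eq:Gamma} gives $\Gamma(y,y)=V_i+o_p(1)$, and $V_i\ge c$ by Lemma \ref{lem:nondeg}. Now \eqref{eq:reg} follows from \eqref{eq:mean} and (a). If $\|D\|_F^2=O(\sqrt p)$, then \eqref{eq:kappa} gives $\Var(y^TDy)=o(p)$, which proves \eqref{eq:univ}.\epf

\section*{Appendix D. Proof of Theorem \ref{th:design}}
Absorb $\sqrt\gamma$ into $w$, and write $M_B$ and $T_B$ for the objects attached to $z=Bw$. Let $B,B'$ be bounded, put $A=B'-B$ and $Q=T_{B'}$, and let $b,b'$ be the weights $b_Q$ of $Bw$ and $B'w$. With $\Upsilon=\E[b'ww^T]$,
\[
M_{B'}(Q)-M_B(Q)=A\Upsilon B'^T+B\Upsilon A^T+B\,\E[(b'-b)ww^T]B^T.
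\]
Since $|b'-b|\le|w^T(B'^TQB'-B^TQB)w|/n$, the last term has spectral norm at most $C\|A\|_*/n$. The whole difference thus has spectral norm at most $C\|A\|$ and nuclear norm at most $C\|A\|_*$. By Lemma \ref{lem:stab},
\[
\|T_{B'}-T_B\|_*\le C(\|A\|_*+p\|A\|^2).
\]
Apply this bound on $L$ equal steps of the segment from $B_0$ to $B_1$, and let $L\to\infty$. We obtain $\|T_1-T_0\|_*\le C\|B_1-B_0\|_*=O(\sqrt p)$.

Hence $y^T(T_1-T_0)y/\sqrt p=O_p(1)$, and \eqref{eq:design} follows from \eqref{eq:decomp} and \eqref{eq:ES}. As $\widetilde T_k\succeq tI$, both errors vanish when $\theta=0$ and $\|\mu\|^2/\sqrt p\to\infty$. If $B_0=B_1$ and $\|\mu\|^2=\Theta(\sqrt p)$, then $(-1)^i\overline S_i\ge c$ and $\Gamma(y_i,y_i)=O_p(1)$. The last claim follows from \eqref{eq:mean}.\epf

\end{document}
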